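\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\s}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\wce}{wce}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title[The price of nonnegative weights]{The price of nonnegative weights in Monte Carlo integration on closed manifolds}
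\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With optimal nonnegative weights, $n$ independent random points on a closed $d$-dimensional manifold have worst case integration error at most a constant times $(\log(n)/n)^{s/d}$ in the Sobolev space $H^s_p$. We ask what becomes of the constant and of the logarithm when the integrands are very smooth. We determine the $s$-th root of the error up to a factor $1+o(1)$ as $n$ and $s$ tend to infinity at any relative speed. There is a transition at $qs=d\log(n)$, where $1/p+1/q=1$, beyond which the logarithm is fully present. The leading constant is governed by the least measure $\tau_d$ of the set on which a band-limited function with nonnegative integral is positive. We also show that nonnegative weights can be made exact on the first $(\tau_d+o(1))n/\log(n)$ Laplace eigenfunctions and on no more. This gives the exact error exponents for analytic kernels on the sphere, the interval, and the disk, where unconstrained weights converge strictly faster.
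\end{abstract}

\maketitle

\section{Introduction}
Suppose that the integral of a function $f$ against a probability measure $\mu$ is to be approximated from the values of $f$ at independent samples $x_1,\ldots,x_n$ of $\mu$. For smooth $f$, the sample mean makes poor use of these data, and one passes to a sum
\begin{equation}\label{eq:sum}
\sum_{j=1}^n w_jf(x_j)
\end{equation}
whose weights are adapted to the points, cf.~\cite{Briol,RG}. One would like the weights to be nonnegative, so that \eqref{eq:sum} is still an integral against a measure.

On a closed manifold $\M$ of dimension $d$, Ehler, Gr\"af, and Oates \cite{EGO} proved that the best nonnegative weights have worst case error of order at most $(\log(n)/n)^{s/d}$ in the Sobolev space $H^s_p(\M)$. Their constant depends on $s$ in an unspecified way. Krieg and Sonnleitner \cite{KS} removed the logarithm for fixed $s$, $1<p<\infty$, and weights of arbitrary sign. For upper bounds with nonnegative weights in general reproducing kernel Hilbert spaces, see \cite{Hay,NSU}. In the experiments of \cite{EGO}, the sign constraint does not affect the rate when the smoothness is low. For one analytic kernel on the disk, however, the nonnegative weights fell short of the expected fast decay, and a numerical artifact was suspected.

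Very smooth integrands lead to the problem of integrating the first $N$ Laplace eigenfunctions exactly. A sufficiently large multiple of $N\log(N)$ random points admits nonnegative weights that do so, cf.~\cite{FM,MNW} and \cite{RS}. On the sphere, this order is necessary by \cite{RS,Yudin}. Neumayer, Sch\"afer, and Ullrich \cite{NSU} recently obtained the explicit number $134N\log(4N/\delta)$ on the sphere, for failure probability $\delta$ and with weights comparable to $1/n$, as a case of a very general theorem. The bounds of \cite{HLO} in terms of the Tukey depth determine the required sample size up to a factor of order $N$. To our knowledge, the sharp constant has not been identified for any manifold of dimension $d\geq2$.

In this note we ask how the error of the optimal nonnegative weights depends on $n$ and $s$ \emph{jointly}. The answer is that, almost surely,
\begin{equation}\label{eq:intro}
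(\text{error})^{d/s}=\frac{1+o(1)}{\gamma\,\tau_d\, n}\cdot
\begin{cases}
qs/(ed), & qs\leq d\log(n),\\
n^{-d/(qs)}\log(n), & qs\geq d\log(n),
\end{cases}
\end{equation}
as $n,s\to\infty$ at any relative speed, uniformly in $1\leq p\leq\infty$. Here $1/p+1/q=1$, the number $\gamma$ is the constant in Weyl's law, and $\tau_d$ is the value of an extremal problem in $\R^d$. We also find that the threshold for exactness is $n\sim N\log(N)/\tau_d$, and we obtain the exact error exponent for infinitely smooth kernels. For such kernels the logarithm moves into the exponent, and it is caused by the sign constraint. We have $\tau_1=2$ and $3.62<\tau_2<5.79$, so that $0.28N\log(N)$ points eventually suffice on every closed surface. We do not have a closed form of $\tau_d$ for $d\geq 2$.

The constant in \eqref{eq:intro} requires us to account for holes of arbitrary shape, so the covering radius has to be replaced. We first show that finitely many shapes suffice, up to an arbitrarily small loss of volume. We then bound the worst case error of any point set, from both sides, by the number of empty copies of such shapes at each scale. Counting these copies for random points gives \eqref{eq:intro}. Finally, we compare with Bayesian Monte Carlo and treat the four smooth kernels of \cite{EGO}.

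\section{Preliminaries}
Throughout, $\M$ is a smooth, connected, closed Riemannian manifold of dimension $d$ with normalized measure $\mu$, and $\|\cdot\|_p$ is the $L_p$-norm. Let $\mathcal H$ be a normed space that is continuously embedded in $C(\M)$ and contains the constants. For $X=\{x_j\}_{j=1}^n\subset\M$, put
\begin{equation*}
\wce^{\geq0}(X,\mathcal H):=\inf_{w_1,\ldots,w_n\geq0}\;\sup_{\|f\|_{\mathcal H}\leq1}\Big|\int_\M f\dmu-\sum_{j=1}^nw_jf(x_j)\Big|,
\end{equation*}
and write $\wce(X,\mathcal H)$ for the infimum over real weights. As in \cite{MNW}, we work with the dual problem:
\begin{equation}\label{eq:dual}
\wce^{\geq0}(X,\mathcal H)=\sup\Big\{\int_\M f\dmu:\|f\|_{\mathcal H}\leq1,\ f\leq0\text{ on }X\Big\}.
\end{equation}
The inequality ``$\geq$'' is clear. Conversely, let $A$ be the supremum. The convex function $A\|f\|_{\mathcal H}-\int f\dmu$ is nonnegative under the constraints $f(x_j)\leq0$, which $f=-1$ satisfies strictly. Hence there are Lagrange multipliers $w_j\geq0$ with $\int f\dmu-\sum w_jf(x_j)\leq A\|f\|_{\mathcal H}$ for all $f$. This proves \eqref{eq:dual} and shows that the infimum is attained.

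Let $\{\varphi_\ell\}_{\ell\geq0}$ be a real orthonormal basis of eigenfunctions of $-\Delta$, with eigenvalues $0=\lambda_0\leq\lambda_1\leq\ldots$. If $\omega_d$ is the volume of the unit ball in $\R^d$, then Weyl's law says
\begin{equation*}
\nu_\ell:=\lambda_\ell^{d/2}/\gamma\sim\ell,\qquad\text{where}\quad\gamma:=\frac{(2\pi)^d}{\omega_d\vol(\M)}.
\end{equation*}
For real $N\geq1$, let $\Pi_N:=\operatorname{span}\{\varphi_\ell:\nu_\ell\leq N\}$, so that $\dim\Pi_N\sim N$. The norm of $H^s_p=H^s_p(\M)$ is $\|(I-\Delta)^{s/2}f\|_p$, and $q$ is the conjugate exponent of $p$.

We fix $0<\eps<1/10$. Positive constants $c,C$ may depend on $\M$, on $\eps$, and on auxiliary choices such as charts, but \emph{never on $n$, $N$, $s$, $p$, or $X$}. The same applies to the threshold in the phrase ``for large $N$''.

We need the following localization estimate, cf.~\cite[Theorem 3.1]{KP}, see also \cite{FM}. There is an integer $\kappa\geq d+1$ such that, for $N\geq1$ and every even smooth function $m$ supported in $[-4,4]$, the kernel of $T_{m,N}:=m((\gamma N)^{-1/d}\sqrt{-\Delta})$ satisfies
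\begin{equation}\label{eq:kernel}
|T_{m,N}(x,y)|\leq C\|m\|_{C^\kappa}\,N\big(1+N^{1/d}\dist(x,y)\big)^{-d-2}.
\end{equation}
In particular, $\|g\|_\infty\leq CN\|g\|_1$ for $g\in\Pi_N$, and $\|\varphi_\ell\|_\infty\leq C(1+\nu_\ell)$. Choose an even smooth $v$ with $v(t)=1$ for $|t|^d\leq1-\eps$ and $v(t)=0$ for $|t|\geq1$. Then $V_N:=T_{v,N}$ maps into $\Pi_N$. We also write
\begin{equation*}
f^*_N(x):=\sup\{|f(y)|:\dist(x,y)\leq N^{-1/d}\}.
\end{equation*}

\begin{lemma}\label{lem:approx}
Let $s\geq\kappa$, $1\leq p\leq\infty$, $f\in H^s_p$, $g\in\Pi_N$, and let $h$ be Lipschitz. For large $N$, we have
\begin{align}
\|(f-V_Nf)^*_N\|_p&\leq Cs^\kappa\big((1-\eps)\gamma N\big)^{-s/d}\|f\|_{H^s_p},\label{eq:J}\\
\|g\|_{H^s_p}&\leq Cs^\kappa\big((1+2\eps)\gamma N\big)^{s/d}\|g\|_p,\label{eq:B}\\
\|(V_N(hf)-hV_Nf)^*_N\|_1&\leq CN^{-1/d}\Lip(h)\|f\|_1.\label{eq:C}
\end{align}
\end{lemma}
\begin{proof}
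Schur's test and \eqref{eq:kernel} give $\|(T_{m,N}u)^*_N\|_p\leq C\|m\|_{C^\kappa}\|u\|_p$. For $N'\geq N$, the value $u^*_N(x)$ is at most $CN'$ times the integral of $u^*_{N'}$ over the ball of radius $2N^{-1/d}$ about $x$. Therefore $\|u^*_N\|_p\leq C(N'/N)\|u^*_{N'}\|_p$. Note also that
\begin{equation*}
\big|\partial_t^i(1+a^2t^2)^{\pm s/2}\big|\leq Cs^ia^i(1+a^2t^2)^{(\pm s-i)/2},\qquad a>0,\ i\leq\kappa.
\end{equation*}
With $L:=(\gamma N)^{1/d}$ and $m_j(t):=(v(t/2)-v(t))(1+4^jL^2t^2)^{-s/2}$, we have
\begin{equation*}
f-V_Nf=\sum_{j\geq0}T_{m_j,2^{dj}N}(I-\Delta)^{s/2}f
\end{equation*}
and $\|m_j\|_{C^\kappa}\leq Cs^\kappa2^{-js}((1-\eps)\gamma N)^{-s/d}$. Since $\sum_j2^{j(d-s)}\leq2$, this yields \eqref{eq:J}. For \eqref{eq:B}, use the multiplier $v((1-\eps)^{1/d}t)(1+L^2t^2)^{s/2}$ and $(1-\eps)^{-1}<1+2\eps$. The operator in \eqref{eq:C} has the kernel $V_N(x,y)(h(y)-h(x))$, so \eqref{eq:C} follows from \eqref{eq:kernel}.
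\end{proof}

On $\R^d$, let $\hat F(\xi)=\int F(u)e^{-2\pi i\xi\cdot u}\,\mathrm du$. The \emph{spectrum} of $F$ is the support of $\hat F$, and $B_a$ denotes the closed centered ball of \emph{volume} $a$. A coordinate chart of $\M$ is called a \emph{$\delta$-chart} if it identifies $\mu$ with Lebesgue measure and the Riemannian length $|\xi|_u$ of a covector $\xi\neq0$ at $u$ satisfies
\begin{equation*}
(1+\delta)^{-1}\leq\frac{(2\pi|\xi|_u)^d}{\gamma\,\omega_d|\xi|^d}\leq1+\delta.
\end{equation*}
Every point lies in a $\delta$-chart. Indeed, start with coordinates in which the metric at the origin is $\vol(\M)^{2/d}$ times the identity, and let $\varrho$ be the density of $\mu$. Replace $u_1$ by $\int_0^{u_1}\varrho(t,u_2,\ldots,u_d)\,\mathrm dt$ and shrink the domain. We identify functions supported in a chart with functions on $\R^d$.

\begin{lemma}\label{lem:chart}
Let $\chi$ be a real smooth function with compact support in a $\delta$-chart, and let $r>0$.
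\begin{itemize}
\item[a)] For each $g\in\Pi_N$, there is a real $F\in L_1(\R^d)$ with spectrum in $B_{(1+\delta)^3}$ such that
\begin{equation*}
|(\chi g)(N^{-1/d}u)-F(u)|\leq CN^{-r}(1+|u|)^{-d-1}\|g\|_1,\qquad u\in\R^d.
\end{equation*}
\item[b)] Let $F$ be a real Schwartz function with spectrum in $B_{(1+\delta)^{-2}}$. For each $y\in\R^d$, there is $g\in\Pi_N$ with $\|\chi F(N^{1/d}(\cdot-y))-g\|_\infty\leq CN^{-r}$.
\end{itemize}
\end{lemma}
Here the constants also depend on $r$ and, in b), on $F$.
\begin{proof}
Suppose that one of the numbers $\nu_\ell$ and $\omega_d|\xi|^d$ is at least $(1+\delta)^2$ times the other, and that $\Lambda:=|\xi|+\sqrt{\lambda_\ell}\geq c$. We claim that
\begin{equation}\label{eq:orth}
|\widehat{\chi\varphi_\ell}(\xi)|\leq C_k\Lambda^{-k}\qquad\text{for every }k.
\end{equation}
On $\supp\chi$, the function $P(u):=4\pi^2|\xi|_u^2-\lambda_\ell$ satisfies $|P|\geq c\Lambda^2$, and its derivatives are $O(\Lambda^2)$. With $e_\xi(u)=e^{-2\pi i\xi\cdot u}$, we have $(-\Delta-\lambda_\ell)(be_\xi)=(Pb+D_\xi b)e_\xi$, where $D_\xi$ is a differential operator whose coefficients are $O(\Lambda)$ together with their derivatives. The left side is orthogonal to $\varphi_\ell$. For smooth $a$ supported in $\supp\chi$, the choice $b=a/P$ thus gives $\int\varphi_\ell e_\xi a=-\int\varphi_\ell e_\xi D_\xi(a/P)$. Iterating $k$ times proves \eqref{eq:orth}.

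For a), put $G:=(\chi g)(N^{-1/d}\cdot)$ and $F:=G*\zeta$, where $\hat\zeta$ is smooth, real, radial, equal to one on $B_{(1+\delta)^2}$, and supported in $B_{(1+\delta)^3}$. The function $g$ has $O(N)$ coefficients, each at most $CN\|g\|_1$ in modulus. Hence \eqref{eq:orth} gives $\|F-G\|_\infty\leq\|\hat F-\hat G\|_1\leq C_kN^{-k}\|g\|_1$ for every $k$. This settles the range $|u|\leq CN^{1/d}$. Outside this range, $G$ vanishes and $|F(u)|\leq C_k|u|^{-k}N\|g\|_1$.

For b), Fourier inversion and \eqref{eq:orth} show that the $\ell$-th coefficient of $\chi F(N^{1/d}(\cdot-y))$ is at most $C_k\nu_\ell^{-k}$ in modulus whenever $\nu_\ell>N$. So we may take the orthogonal projection onto $\Pi_N$.
\end{proof}

\section{An extremal problem for band-limited functions}
By \eqref{eq:dual}, nonnegative weights are obstructed by functions that have positive integral and are positive only where there are no points. Random points miss small sets most easily, which suggests the following quantity.
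\begin{definition}
Let $\tau_d$ be the infimum of the Lebesgue measure $|\{F>0\}|$ over all nonzero real $F\in L_1(\R^d)$ with spectrum in $B_1$ and $\int F\geq0$.
\end{definition}
For spectrum in $B_a$, dilation shows that the infimum is $\tau_d/a$. Every admissible $F$ is real analytic, so its zeros form a null set. The analogous problem for univariate trigonometric polynomials was solved by Babenko \cite{Bab}, see \cite{Tik} and the references there for algebraic polynomials. The next bounds use two classical devices: Poisson summation, cf.~\cite{CE}, and the extremal function of the multivariate Logan problem, cf.~\cite{GIT,Yudin}.

\begin{proposition}\label{prop:tau}
Let $\Theta_d$ be the largest density of a lattice packing of balls in $\R^d$, and let $j$ be the first positive zero of the Bessel function $J_{d/2-1}$. Then
\begin{equation*}
2^d\Theta_d\leq\tau_d\leq\omega_d^2(j/\pi)^d.
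\end{equation*}
In particular, $\tau_1=2$ and $2\pi/\sqrt3\leq\tau_2<5.79$.
\end{proposition}
\begin{proof}
Take a densest packing lattice for the ball $\frac12B_1$. Its dual lattice $\Lambda$ has covolume $2^d\Theta_d$. The $\Lambda$-periodization of an admissible $F$ is almost everywhere equal to a nonnegative constant. So almost every coset of $\Lambda$ meets $\{F>0\}$, which gives the lower bound.

Let $b$ be the first Dirichlet eigenfunction of $\frac12B_1$, extended by zero. Its eigenvalue is $\lambda=4j^2\omega_d^{2/d}$. The function $F=\lambda|\hat b|^2-|\widehat{\nabla b}|^2=(\lambda-4\pi^2|u|^2)|\hat b|^2$ has spectrum in $B_1$ and integral zero. It is positive only in a ball of volume $\omega_d^2(j/\pi)^d$.
\end{proof}

In the next two proofs, $\psi\geq0$ is a Schwartz function with $\psi(0)>0$ and $\int\psi=1$, whose spectrum lies in a sufficiently small centered ball.

\begin{lemma}\label{lem:near}
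For $\tau>\tau_d$, there are $a<1$ and a real Schwartz function $F$ with spectrum in $B_a$ such that $\int F>0$ and $\{F>0\}$ is bounded with measure less than $\tau$.
\end{lemma}
\begin{proof}
Choose an admissible $F_0$ with $|\{F_0>0\}|<\tau$, and $\rho$ with $\int(\rho^2-|u|^2)\psi>0$. For $\eta>0$, the function $F_1:=F_0+\eta(\rho^2-|u|^2)\psi$ has positive integral, and
\begin{equation*}
\{F_1>0\}\subset\{F_0>0\}\cup\{|u|\leq\rho,\ |F_0|\leq C\eta\}.
\end{equation*}
Thus $|\{F_1>0\}|<\tau$ for small $\eta$. Now put $F:=(F_1-\eta')\psi(\delta\,\cdot)$. Its integral is positive if first $\delta>0$ and then $\eta'>0$ are small. The set $\{F>0\}\subset\{F_1>\eta'\}$ is bounded because $F_1$ vanishes at infinity. The spectrum lies in $B_{1+O(\delta)}$, so a slight dilation completes the proof.
\end{proof}

The next lemma is the key step. It reduces all possible shapes of $\{F>0\}$ to finitely many. It also provides a term $\theta\|F\|_1$, which will later absorb every localization error. Discarding the cells on which $F$ grows too quickly is an idea from \cite{Kov}.

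\begin{lemma}\label{lem:key}
Let $0<\tau<\tau_d/a$. There are $\theta,C>0$ and a finite family $\mathcal E$ of compact sets of measure at least $\tau$ such that every real $F\in L_1(\R^d)$ with spectrum in $B_a$ satisfies
\begin{equation}\label{eq:key}
\int F+\theta\|F\|_1\leq C\sum_{z\in\Z^d}\sum_{E\in\mathcal E}\big(\min_{z+E}F\big)_+.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\sum_z\psi(\cdot-z)=1$ and $B_a+\supp\hat\psi\subset B_{a'}$ with $\tau<\tau_d/a'$. Let $\zeta$ be a Schwartz function with $\hat\zeta=1$ near $B_a$. For $A>0$, let $\mathcal C_A$ consist of the real continuous functions $G$ with spectrum in $B_a$ such that
\begin{equation*}
|G(u)|\leq A(1+|u|)^{d+1}\quad\text{and}\quad\int|G|\psi=1.
\end{equation*}
Since $G=G*\zeta$, this class is locally equicontinuous. By dominated convergence, it is compact under locally uniform convergence, and $G\mapsto\int G\psi$ is continuous on it.

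If $G\in\mathcal C_A$ and $\int G\psi\geq0$, then the definition of $\tau_d$, applied to $G\psi$, gives $|\{G>0\}|>\tau$. Hence $\mathcal C_A$ is covered by the open sets $\{\int G\psi<-\vartheta\}$ and $\{\min_EG>\vartheta\}$, where $\vartheta>0$ and $E$ is compact with $|E|\geq\tau$. A finite subcover provides $0<\theta_A\leq1$ and a finite family $\mathcal E_A$ such that each $G\in\mathcal C_A$ satisfies
\begin{equation}\label{eq:alt}
\int G\psi\leq-\theta_A\qquad\text{or}\qquad\min_EG\geq\theta_A\ \text{ for some }E\in\mathcal E_A.
\end{equation}

Now let $F\neq0$ and put
\begin{equation*}
a_z:=\int F\psi(\cdot-z),\qquad b_z:=\int|F|\psi(\cdot-z),\qquad M_z:=\sup_u\frac{|F(z+u)|}{(1+|u|)^{d+1}}.
\end{equation*}
From $F=F*\zeta$ we get $M_z\leq C\int|F(y)|(1+|z-y|)^{-d-1}\mathrm dy$, and so $\sum_zM_z\leq C_0\|F\|_1$. Call $z$ \emph{$A$-regular} if $M_z\leq Ab_z$. The sum of $b_z$ over the other $z$ is at most $C_0\|F\|_1/A$.

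Set $A_0:=2C_0$, $A_1:=4C_0/\theta_{A_0}$, $\mathcal E:=\mathcal E_{A_0}\cup\mathcal E_{A_1}$, and let $m_z$ be the inner sum in \eqref{eq:key}. If $z$ is $A$-regular with $A\in\{A_0,A_1\}$, then \eqref{eq:alt} applies to $F(z+\cdot)/b_z$. Since $a_z\leq b_z$, either alternative gives
\begin{equation*}
a_z\leq-\theta_Ab_z+2m_z/\theta_A.
\end{equation*}
We use this with $A_0$ for the $A_0$-regular $z$, which carry at least half of $\sum b_z=\|F\|_1$. We use it with $A_1$ for the remaining $A_1$-regular $z$, and we use $a_z\leq b_z$ for all other $z$. Summation yields
\begin{equation*}
\int F\leq-\tfrac12\theta_{A_0}\|F\|_1+C\sum_zm_z+\tfrac14\theta_{A_0}\|F\|_1.\qedhere
\end{equation*}
\end{proof}

\section{Bounding the worst case error by counting holes}
We first carry the two preceding lemmas over to the manifold.
\begin{proposition}\label{prop:families}
There are $\theta>0$ and, for large $N$, finite families $\mathcal E_N$ and $\mathcal D_N$ of subsets of $\M$ with the following properties.
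\begin{itemize}
\item[a)] Each $E\in\mathcal E_N$ is compact, has diameter at most $CN^{-1/d}$, and satisfies $\mu(E)\geq(1-\eps)\tau_d/N$. Each ball of radius $N^{-1/d}$ meets at most $C$ of these sets. If $f$ is continuous and $\min_Ef\leq0$ for all $E\in\mathcal E_N$, then
\begin{equation}\label{eq:robust}
\int_\M f\dmu+\theta\|f\|_1\leq C\|(f-g)^*_N\|_1\qquad\text{for all }g\in\Pi_N.
\end{equation}
\item[b)] The family $\mathcal D_N$ consists of at least $cN$ disjoint open sets of measure at most $(1+\eps)\tau_d/N$, which may be placed in any prescribed nonempty open set. For any $Z\geq1$ of them, there is $f\in\Pi_N$ that is nonpositive outside their union and satisfies
\begin{equation*}
\int_\M f\dmu\geq cZ/N,\qquad\|f\|_p\leq C(Z/N)^{1/p},\quad1\leq p\leq\infty.
\end{equation*}
\end{itemize}
\end{proposition}
\begin{proof}
a) Choose $\delta$ with $1-\eps<(1+\delta)^{-3}$, and apply Lemma \ref{lem:key} with $a=(1+\delta)^3$ and $\tau=(1-\eps)\tau_d$. Let $\{\chi_i\}$ be a finite smooth partition of unity subordinate to $\delta$-charts. Let $\mathcal E_N$ consist, for all $i$, of the sets $N^{-1/d}(z+E)$ in the $i$-th chart, with $z\in\Z^d$ and $E\in\mathcal E$, that are contained in $\supp\chi_i$. The geometric assertions are immediate.

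By Lemma \ref{lem:chart}\,a), the function $(\chi_ig)(N^{-1/d}\cdot)$ satisfies \eqref{eq:key} up to an additive error $C\|g\|_1$. Only sets within its support contribute on the right, and $(\min\chi_ig)_+\leq(\min g)_+$ on each of them. Dividing by $N$ and summing over $i$ gives
\begin{equation*}
\int_\M g\dmu+\Big(\theta-\frac CN\Big)\|g\|_1\leq\frac CN\sum_{E\in\mathcal E_N}\big(\min_Eg\big)_+.
\end{equation*}
Pick $x_E\in E$ with $f(x_E)\leq0$. Then $(\min_Eg)_+\leq|f-g|(x_E)$, which is at most $CN$ times the integral of $(f-g)^*_N$ over the ball of radius $N^{-1/d}$ about $x_E$. These balls have bounded overlap. Since $\|f-g\|_1\leq\|(f-g)^*_N\|_1$, we obtain \eqref{eq:robust} after halving $\theta$.

b) Take $F$ and $a$ from Lemma \ref{lem:near} with $\tau=(1+\eps)\tau_d$, and $\delta$ with $a\leq(1+\delta)^{-2}$. In a $\delta$-chart inside the prescribed open set, choose a ball $U$ and a cutoff $\chi\geq0$ that equals one near $\overline U$. Let $R$ exceed the diameter of $\{F>0\}$, and let $\mathcal D_N$ consist of the sets
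\begin{equation*}
y+N^{-1/d}\{F>0\},\qquad y\in U\cap RN^{-1/d}\Z^d.
\end{equation*}
For large $N$, the functions $F_y:=\chi F(N^{1/d}(\cdot-y))$ satisfy $\int F_y\dmu\geq c/N$, $\|F_y\|_1\leq C/N$, and $\sum_y|F_y|\leq C$. Lemma \ref{lem:chart}\,b) provides $g_y\in\Pi_N$ with $\|F_y-g_y\|_\infty\leq N^{-2}$. Let $f$ be the sum of $g_y-N^{-2}$ over the $Z$ selected points $y$. Since $g_y-N^{-2}\leq F_y$, it has the required sign. The bounds on the integral and on $\|f\|_1$ and $\|f\|_\infty$ follow from those for $F_y$, and H\"older's inequality covers the other $p$.
\end{proof}

Given a finite set $X\subset\M$, let $Z_N$ and $Z_N'$ be the numbers of sets in $\mathcal E_N$ and $\mathcal D_N$, respectively, that contain no point of $X$. These numbers control the error:

\begin{theorem}\label{th:det}
Let $s\geq\kappa$ and $1\leq p\leq\infty$.
\begin{itemize}
\item[a)] If $N$ is large and $Z'_N\geq1$, then
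\begin{equation*}
\wce^{\geq0}(X,H^s_p)\geq c\,s^{-\kappa}\big((1+2\eps)\gamma N\big)^{-s/d}(Z'_N/N)^{1/q}.
\end{equation*}
\item[b)] Let $N_k=(1+\eps)^{-k}N_0$ for $0\leq k\leq J$. If $N_J$ is large and $Z_{N_J}=0$, then
\begin{equation*}
\wce^{\geq0}(X,H^s_p)\leq Cs^\kappa\sum_{k=0}^J\big((1-\eps)\gamma N_k\big)^{-s/d}\alpha_k^{1/q},
\end{equation*}
where $\alpha_0:=1$ and $\alpha_k:=\sum_{j=k-1}^J(j+1)^{2d}Z_{N_j}/N_j$ for $k\geq1$.
\end{itemize}
\end{theorem}
The constants do not depend on $J$ either, and $\alpha_k^{1/q}$ is read as $1$ if $q=\infty$.
\begin{proof}
Part a) follows from \eqref{eq:dual}, \eqref{eq:B}, and Proposition \ref{prop:families}\,b).

For b), we build a partition of unity whose $k$-th member vanishes on the holes of scale $N_k$. Let $Y_j$ be the union of the sets in $\mathcal E_{N_j}$ that miss $X$. For a small $\eta>0$, put
\begin{equation*}
\beta_j:=\big(1-\eta(j+1)^{-2}N_j^{1/d}\dist(\cdot,Y_j)\big)_+,
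\end{equation*}
with $\beta_j:=0$ if $Y_j=\emptyset$. Let $\Phi_0:=1$ and $\Phi_k:=\max_{k-1\leq j\leq J}\beta_j$ for $1\leq k\leq J+1$, so that $\Phi_{J+1}=0$. The functions $h_k:=\Phi_k-\Phi_{k+1}$, $0\leq k\leq J$, are nonnegative and sum to one. Moreover, $h_k=0$ on $Y_k$ and
\begin{equation*}
N_k^{-1/d}\Lip(h_k)\leq C\eta(k+1)^{-2}.
\end{equation*}

Let $f\in H^s_p$ be nonpositive on $X$. Each $E\in\mathcal E_{N_k}$ meets $X$ or lies in $Y_k$, so $\min_Eh_kf\leq0$. We apply \eqref{eq:robust} to $h_kf$ with $g=V_{N_k}(h_kf)$, and then \eqref{eq:C}, to get
\begin{equation*}
\int_\M h_kf\dmu+\theta\|h_kf\|_1\leq C\big\|\big(h_k(f-V_{N_k}f)\big)^*_{N_k}\big\|_1+C\eta(k+1)^{-2}\|f\|_1.
\end{equation*}
Now sum over $k$ and use $\sum_k\|h_kf\|_1=\|f\|_1$. For sufficiently small $\eta=\eta(\M,\eps)$, the last terms are absorbed by the left side. Let $S_k$ be the closed $N_k^{-1/d}$-neighborhood of $\supp h_k$. H\"older's inequality gives
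\begin{equation*}
\int_\M f\dmu\leq C\sum_{k=0}^J\mu(S_k)^{1/q}\,\|(f-V_{N_k}f)^*_{N_k}\|_p.
\end{equation*}
For $k\geq1$, the set $S_k$ is covered by $Z_{N_j}$ balls of radius $C(j+1)^2N_j^{-1/d}$, with $j$ running from $k-1$ to $J$. Hence $\mu(S_k)\leq C\alpha_k$ for all $k$, and \eqref{eq:J} and \eqref{eq:dual} finish the proof.
\end{proof}

\section{Consequences for random points}
From now on, $x_1,x_2,\ldots$ are independent with distribution $\mu$, and $X_n:=\{x_j\}_{j=1}^n$. Our main result is \eqref{eq:intro}, which we restate as follows.

\begin{theorem}\label{th:main}
Put $t_*:=\min\{qs/d,\,\log(n)\}$. Almost surely,
\begin{equation}\label{eq:main}
\wce^{\geq0}(X_n,H^s_p)=\Big(\frac{(1+o(1))\,t_*}{\gamma\,\tau_d\,n}\Big)^{s/d}e^{-t_*/q},
\end{equation}
where $o(1)$ tends to zero as $\min\{n,s\}\to\infty$, uniformly in $1\leq p\leq\infty$.
\end{theorem}
No relation between $n$ and $s$ is assumed, and the manifold enters the leading term only through its dimension and volume.

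\begin{remark}
The proof shows that the error is dominated by holes of measure about $t_*/n$. For $qs/d$ well below $\log(n)$ there are many of them, and they contribute collectively. Above $\log(n)$, the largest holes of the sample take over. The same mechanism causes freezing in the random energy model \cite{Der}.
\end{remark}

We first count the holes. Let $\mathcal N:=\{(1+\eps)^i:i\in\mathbb N\}$.
\begin{lemma}\label{lem:count}
Almost surely, the following holds for all sufficiently large $n$ and all $N\in\mathcal N\cap[\sqrt n,n]$. With $X=X_n$ and $t:=\tau_dn/N$,
\begin{align}
Z_N&\leq CNe^{-(1-3\eps)t},\label{eq:Zup}\\
Z'_N&\geq cNe^{-(1+4\eps)t},\qquad\text{provided that }t\leq(1-5\eps)\log(n).\label{eq:Zlow}
\end{align}
In particular, $Z_N=0$ if $(1-4\eps)t\geq\log(n)$.
\end{lemma}
\begin{proof}
Consider first a fixed large sample size $m$, with $\sqrt m/2\leq N\leq2m$ and $t=\tau_dm/N$. The events that two disjoint sets miss $X_m$ are negatively correlated, because $1-a-b\leq(1-a)(1-b)$. Each $E\in\mathcal E_N$ meets boundedly many others. Hence $\operatorname{Var}Z_N\leq C\,\mathbb EZ_N$ and $\operatorname{Var}Z'_N\leq\mathbb EZ'_N$.

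We have $\mathbb EZ_N\leq Q:=CNe^{-(1-\eps)t}$. The inequalities of Markov and Chebyshev give
\begin{equation*}
\mathbb P(Z_N\geq2Qe^{\eps t})\leq\min\{e^{-\eps t},C/Q\}\leq Cm^{-\eps/4},
\end{equation*}
as one sees by distinguishing whether $t\geq\frac14\log(m)$. Next, $\mathbb EZ'_N\geq cNe^{-(1+2\eps)t}$. If $(1+2\eps)t\leq(1-\eps)\log(m)$, this is at least $cm^\eps/\log(m)$, and then $\mathbb P(Z'_N\leq\frac12\mathbb EZ'_N)\leq Cm^{-\eps/4}$.

Only $O(\log m)$ values $N\in\mathcal N$ are involved. By the Borel--Cantelli lemma, almost surely only finitely many of these events occur along $m_i=\lceil(1+\eps/2)^i\rceil$. For $m_i\leq n\leq m_{i+1}$, we bound $Z_N$ by its value for $X_{m_i}$ and $Z'_N$ by its value for $X_{m_{i+1}}$. Since $m_{i+1}\leq(1+\eps)m_i$ for large $i$, this gives \eqref{eq:Zup} and \eqref{eq:Zlow}. The last assertion holds because the right side of \eqref{eq:Zup} is then less than one.
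\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We work on the event of Lemma \ref{lem:count}, with $n$ and $s$ large. Then $t_*$ is large too, so that all $N$ below lie in $[\sqrt n,n]$. Put $\Psi(t):=t^{s/d}e^{-t/q}$. On $(0,\log(n)]$, this function attains its maximum at $t_*$. Let
\begin{equation*}
R:=(\gamma\tau_dn)^{s/d}\wce^{\geq0}(X_n,H^s_p)/\Psi(t_*).
\end{equation*}
We have to show that $R^{d/s}\to1$.

For the lower bound, choose $N\in\mathcal N$ with $(1-6\eps)t_*\leq\tau_dn/N\leq(1-5\eps)t_*$. By \eqref{eq:Zlow}, we have $Z'_N/N\geq ce^{-t_*}>0$. Theorem \ref{th:det}\,a) yields
\begin{equation}\label{eq:Rlow}
R\geq c\,s^{-\kappa}\Big(\frac{1-6\eps}{1+2\eps}\Big)^{s/d}.
\end{equation}

For the upper bound, choose $N_0\in\mathcal N$ with $t_0:=\tau_dn/N_0\in[t_*/4,t_*/3]$. Put $t_k:=\tau_dn/N_k=(1+\eps)^kt_0$, and let $J$ be the first index with $(1-4\eps)t_J\geq\log(n)$. Then $Z_{N_J}=0$, and Theorem \ref{th:det}\,b) gives
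\begin{equation*}
R\,\Psi(t_*)\leq Cs^\kappa(1-\eps)^{-s/d}\sum_{k=0}^Jt_k^{s/d}\alpha_k^{1/q}.
\end{equation*}
The term $k=0$ is at most $(t_*/e)^{s/d}\leq\Psi(t_*)$. For $1\leq k\leq J$, put $t'_k:=(1-5\eps)t_k$, so that $t'_k\leq(1-4\eps)t_{k-1}<\log(n)$. Since $\sum_j(j+1)^{2d}e^{-\eps t_j}\leq C$, the bound \eqref{eq:Zup} implies $\alpha_k\leq Ce^{-(1-4\eps)t_{k-1}}\leq Ce^{-t'_k}$. Therefore
\begin{equation*}
t_k^{s/d}\alpha_k^{1/q}\leq C(1-5\eps)^{-s/d}\Psi(t'_k).
\end{equation*}
At most $C$ indices have $t'_k\leq t_*$. Indices with $t'_k>t_*$ occur only if $t_*=qs/d$. In that case $\Psi(xt_*)/\Psi(t_*)=(xe^{1-x})^{s/d}\leq xe^{1-x}$, which has a bounded sum over any geometric progression of ratio $1+\eps$. Hence $\sum_k\Psi(t'_k)\leq C\Psi(t_*)$ and
\begin{equation}\label{eq:Rup}
R\leq Cs^\kappa\big((1-\eps)(1-5\eps)\big)^{-s/d}.
\end{equation}
Raise \eqref{eq:Rlow} and \eqref{eq:Rup} to the power $d/s$ and note that $(Cs^\kappa)^{d/s}\to1$. Letting $\eps\to0$ along a sequence concludes the proof.
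\end{proof}

The same count gives the threshold for exact integration:
\begin{corollary}\label{co:exact}
Let $N^+_n$ be the supremum of all $N$ for which some nonnegative weights on $X_n$ integrate $\Pi_N$ exactly. Almost surely,
\begin{equation*}
N_n^+\sim\tau_d\,n/\log(n).
\end{equation*}
\end{corollary}
On $\s^2$, the largest attainable polynomial degree is thus asymptotic to $\sqrt{\tau_2n/\log(n)}$.
\begin{proof}
Lemma \ref{lem:count} provides $N$ and $N'$, both within a factor $1\pm20\eps$ of $\tau_dn/\log(n)$, with $Z_N=0$ and $Z'_{N'}\geq1$. By \eqref{eq:robust} with $g=f$, every $f\in\Pi_N$ that is nonpositive on $X_n$ has nonpositive integral. So \eqref{eq:dual} gives nonnegative weights that are exact on $\Pi_N$. The function from Proposition \ref{prop:families}\,b) rules out such weights for $\Pi_{N'}$.
\end{proof}

We now turn to a fixed space of infinitely smooth functions. Let $\mathcal H_K$ be reproduced by
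\begin{equation}\label{eq:K}
K(x,y)=\sum_{\ell\geq0}\sigma_\ell^2\varphi_\ell(x)\varphi_\ell(y),\qquad\sigma_\ell>0,\quad\log(1/\sigma_\ell)\sim W(\ell),
\end{equation}
where $W(t)=bt^\alpha\log(t)^\beta$ with $b,\alpha>0$ and $\beta\in\R$.

\begin{corollary}\label{co:smooth}
Almost surely,
\begin{equation*}
-\log\wce^{\geq0}(X_n,\mathcal H_K)\sim W\big(\tau_d\,n/\log(n)\big).
\end{equation*}
If only $\log(1/\sigma_\ell)\asymp W(\ell)$ for large $\ell$, then this holds with $\asymp$ in place of $\sim$.
\end{corollary}
\begin{proof}
Take $N$ and $N'$ as in the previous proof. The exact nonnegative weights sum to one, and the coefficients of a function in the unit ball of $\mathcal H_K$ are at most $\sigma_\ell$ in modulus. The function $f\in\Pi_{N'}$ from Proposition \ref{prop:families}\,b) has $\int f\dmu\geq c/N'$ and $\|f\|_2\leq C$. Hence
\begin{equation*}
\frac c{N'}\min_{\nu_\ell\leq N'}\sigma_\ell\leq\wce^{\geq0}(X_n,\mathcal H_K)\leq2\sum_{\nu_\ell>N}\sigma_\ell\|\varphi_\ell\|_\infty.
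\end{equation*}
The outer terms are $e^{-(1+o(1))W(N')}$ and $e^{-(1+o(1))W(N)}$, and we let $\eps\to0$. The second claim follows from the same two bounds.
\end{proof}

\section{Relations to Bayesian Monte Carlo}
Bayesian Monte Carlo with covariance $K$ uses the optimal real weights, and its posterior standard deviation is $\wce(X_n,\mathcal H_K)$, cf.~\cite{Briol,EGO}. To see that the logarithm above is due to the sign constraint, a rough bound for real weights is enough. It follows from standard tools.

\begin{proposition}\label{prop:signed}
Almost surely, for all sufficiently large $n$, all $s\geq d\log(n)$, and all $1\leq p\leq\infty$,
\begin{equation*}
\wce(X_n,H^s_p)^{d/s}\leq C/n.
\end{equation*}
For $K$ as in Corollary \ref{co:smooth}, almost surely $-\log\wce(X_n,\mathcal H_K)\gtrsim W(n)$ as $n\to\infty$.
\end{proposition}
In this range of $s$, Theorem \ref{th:main} gives $\wce^{\geq0}(X_n,H^s_p)^{d/s}\asymp\log(n)/n$. So, in both settings, nonnegative weights need at least a constant times $n\log(n)$ samples to match what real weights achieve with $n$.
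\begin{proof}
Let $k:=\lceil\log(n)^{1/d}\rceil$, and let $\{\chi_i\}$ be the partition of unity from Proposition \ref{prop:families}. In the charts, cover the sets $\supp\chi_i$ by $O(n)$ cubes $Q$ of side $Akn^{-1/d}$. For polynomials $P$ of degree less than $k$ and measurable $S\subset Q$, the Remez inequality of \cite{BG} states that $\sup_Q|P|\leq(4d|Q|/|S|)^k\sup_S|P|$. Hence the set $\{u\in Q:|P(u)|\geq(9d)^{-k}\sup_Q|P|\}$ fills at least half of $Q$.

These sets form a class of VC dimension $O(k^d)$. By the net theorem \cite{BEHW}, $C(k^d+\log(n))$ independent uniform points in $Q$ meet all of them with probability at least $1-n^{-3}$. If $A$ is a large constant, Chernoff's bound shows that $Q$ contains that many points of $X_n$ with probability at least $1-n^{-3}$. So, almost surely, for large $n$ and all $Q$ and $P$,
\begin{equation}\label{eq:net}
\sup_Q|P|\leq(9d)^k\max_{X_n\cap Q}|P|.
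\end{equation}

Let $N=c_0n$ and $g\in\Pi_N$ with $\|g\|_\infty=1$. Apply Lemma \ref{lem:chart}\,a) to $\chi_ig$, and bound the Taylor remainder of the resulting $F$ by Bernstein's inequality. We obtain a polynomial $P$ of degree less than $k$ with
\begin{equation*}
\sup_Q|\chi_ig-P|\leq CN^{-r}+2(CAc_0^{1/d}k)^k/k!\leq(18d)^{-k},
\end{equation*}
provided that $c_0$ is small and $r$ and $n$ are large. By \eqref{eq:net}, $\|\chi_ig\|_\infty\leq(9d)^k\max_j|g(x_j)|+2^{1-k}$. Summing over $i$ shows that $\|g\|_\infty\leq n^C\max_j|g(x_j)|$ on $\Pi_N$.

The Hahn--Banach theorem now gives real weights that are exact on $\Pi_N$ and satisfy $\sum|w_j|\leq n^C$. Their error for $f$ is at most $1+n^C$ times the uniform distance from $f$ to $\Pi_N$. For $H^s_p$, we bound this distance by \eqref{eq:J} and $\|u\|_\infty\leq CN\|u^*_N\|_p$, and note that $n^{Cd/s}\leq e^C$. For $\mathcal H_K$, we bound it as in Corollary \ref{co:smooth}.
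\end{proof}

\section{Examples for the sphere and the Grassmannian}
We keep the names that the kernels have in \cite{EGO}. Let $P_k$ denote the Legendre polynomials. The moment $c_{m,k}:=\frac12\int_{-1}^1t^mP_k(t)\,\mathrm dt$ vanishes unless $m-k$ is even and nonnegative, and in that case
\begin{equation*}
c_{m,k}=\frac{m!}{(m-k)!!\,(m+k+1)!!}\in[3^{-m},1].
\end{equation*}

\begin{example}[$\s^2$]
The Gaussian $K_2(x,y)=48\exp(-12\|x-y\|^2)$ is a multiple of $\exp(24\langle x,y\rangle)$. Its eigenvalue on the spherical harmonics of degree $k$ is a fixed multiple of $\sum_m24^mc_{m,k}/m!=e^{O(k)}/k!$. Since $k\sim\sqrt\ell$, condition \eqref{eq:K} holds with $W(t)=\frac14\sqrt t\log(t)$. Almost surely,
\begin{equation*}
\wce^{\geq0}(X_n,\mathcal H_{K_2})=\exp\Big(-\big(\tfrac14+o(1)\big)\sqrt{\tau_2\,n\log(n)}\Big),
\end{equation*}
whereas real weights achieve $\exp(-c\sqrt n\log(n))$.
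\end{example}

\begin{example}[$\mathcal G_{2,4}$]
The Grassmannian $\mathcal G_{2,4}$ is the quotient of $\s^2\times\s^2$ by $\pm1$, and $\trace(xy)=1+\langle a,a'\rangle\langle b,b'\rangle$ if $x$ and $y$ correspond to $(a,b)$ and $(a',b')$, cf.~\cite{DEGK}. Consider $K_4(x,y)=\frac32\exp(\trace(xy)-2)$. On products of harmonics of degrees $k_1\equiv k_2\pmod 2$, its eigenvalue is a fixed multiple of $\sum_mc_{m,k_1}c_{m,k_2}/m!=e^{O(k)}/k!$, where $k=\max\{k_1,k_2\}\asymp\ell^{1/4}$. Almost surely,
\begin{equation*}
-\log\wce^{\geq0}(X_n,\mathcal H_{K_4})\asymp n^{1/4}\log(n)^{3/4},
\end{equation*}
whereas real weights achieve $\exp(-cn^{1/4}\log(n))$.
\end{example}

\section{Beyond closed manifolds}
In \cite{EGO}, the ball, the cube, and the simplex are treated as images $S=h(\M)$ of $\s^d$, the torus $\mathbb T^d$, and $\s^d$, respectively, with the measure $h_*\mu$. In each case the fibers of $h$ are the orbits of a group $\Gamma$ generated by commuting coordinate reflections, with $|\Gamma|=2$, $2^d$, and $2^{d+1}$. Let $K$ satisfy \eqref{eq:K} and $K(gx,gy)=K(x,y)$ for $g\in\Gamma$. Let $\mathcal H_K(S)_h$ be the space of all $f$ on $S$ with $f\circ h\in\mathcal H_K$, normed accordingly. Its reproducing kernel pulls back to $|\Gamma|^{-1}\sum_gK(x,gy)$.

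A hole at the boundary of $S$ is more likely than one in the interior, since only a part of it has to be avoided. In dimensions one and two, there are too few places for such holes to change the exponent:

\begin{theorem}\label{th:quot}
Let $d\leq2$, and let $S$ be the ball, the cube, or the simplex. Almost surely,
\begin{equation*}
-\log\wce^{\geq0}\big(h(X_n),\mathcal H_K(S)_h\big)\sim W\big(|\Gamma|\,\tau_d\,n/\log(n)\big).
\end{equation*}
\end{theorem}
Real weights again achieve $e^{-cW(n)}$, by Proposition \ref{prop:signed} applied to $f\circ h$.
\begin{proof}
Averaging over $\Gamma$ in \eqref{eq:dual} shows that the error equals $\wce^{\geq0}(\Gamma X_n,\mathcal H_K)$. So we count holes for $X=\Gamma X_n$. A set $E$ misses $\Gamma X_n$ exactly when $\Gamma E$ misses $X_n$. Let $\sqrt n\leq N\leq n$ and $t:=|\Gamma|\tau_dn/N$.

The mirrors of the generating reflections meet transversally, and at most $d$ of them have a common point. Suppose that $E\in\mathcal E_N$ lies within $CN^{-1/d}$ of exactly $j$ mirrors, where $C$ is sufficiently large. Then $gE\cap E\neq\emptyset$ for at most $2^j$ elements $g$, so $\mu(\Gamma E)\geq2^{-j}|\Gamma|\mu(E)$. There are $O(N^{1-j/d})$ such sets, whence
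\begin{equation*}
\mathbb EZ_N\leq C\sum_{j=0}^dn^{1-j/d}\exp\big(-2^{-j}(1-\eps)t\big).
\end{equation*}
For $d\leq2$, we have $1-j/d\leq2^{-j}$. Thus $\mathbb P(Z_N>0)\leq Cn^{-c}$ if $t\geq(1+2\eps)\log(n)$.

Next, place $\mathcal D_N$ in an open set that is disjoint from its other images under $\Gamma$. The sets $\Gamma D$, $D\in\mathcal D_N$, are then disjoint and have measure at most $(1+\eps)t/n$. As in Lemma \ref{lem:count}, Chebyshev's inequality gives $\mathbb P(Z'_N=0)\leq Cn^{-c}$ if $t\leq(1-5\eps)\log(n)$.

Passing to a geometric sequence of sample sizes, we find almost surely, for all large $n$, numbers $N,N'=(1+O(\eps))|\Gamma|\tau_dn/\log(n)$ with $Z_N=0$ and $Z'_{N'}\geq1$. The proof of Corollary \ref{co:smooth} uses nothing else.
\end{proof}

\begin{example}[$\mathbb B^1$]
Let $0<r<1$ and $K_6=\frac12+\frac12\sum_{k\geq0}r^kT_k(x)T_k(y)$, with the orthonormal Chebyshev polynomials $T_k$. It arises from a kernel on the circle with $W(t)=\frac t4\log(1/r)$. Since $|\Gamma|\tau_1=4$, the error of the optimal nonnegative weights is almost surely
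\begin{equation*}
r^{(1+o(1))\,n/\log(n)}.
\end{equation*}
\end{example}

\begin{example}[$\mathbb B^2$]
For $r>1$, consider
\begin{equation*}
K(x,y)=3-\frac3{2\sqrt{r+1}}\sqrt{r-\langle x,y\rangle},\qquad x,y\in\s^2.
\end{equation*}
By $\sqrt{a-b}+\sqrt{a+b}=(2a+2\sqrt{a^2-b^2})^{1/2}$, its average over $\Gamma$ is the kernel $L_r$ on the disk from \cite{EGO}. With $\varrho:=e^{-\arcosh(r)}$, we have
\begin{equation*}
\sqrt{2\varrho(r-t)}=\sqrt{1-2\varrho t+\varrho^2}=\sum_{k\geq0}\Big(\frac{\varrho^{k+2}}{2k+3}-\frac{\varrho^k}{2k-1}\Big)P_k(t).
\end{equation*}
So \eqref{eq:K} holds with $W(t)=\frac12\arcosh(r)\sqrt t$, and the error is almost surely
\begin{equation*}
\exp\Big(-(1+o(1))\arcosh(r)\sqrt{\tfrac{\tau_2\,n}{2\log(n)}}\Big).
\end{equation*}
The experiment mentioned in the introduction concerns $K_8=L_{51/50}$. The decay is faster than every power of $n$, as expected in \cite{EGO}. Nevertheless, the nonnegative weights do fall behind the real weights, which achieve $e^{-c\sqrt n}$, and they do so in exact arithmetic.
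\end{example}

\section{Perspectives}
For smooth integrands, the performance of nonnegative weights on random points is determined by the single Euclidean constant $\tau_d$. Its value for $d\geq2$ remains to be found. The upper bound in Proposition \ref{prop:tau} comes from a round hole, and it is natural to ask whether it is attained. For the ball, the cube, and the simplex with $d\geq3$, the inequality $1-j/d\leq2^{-j}$ fails at $j=1$, so holes at the boundary may determine the exponent. Finally, an exact exponent for kernels such as $K_4$ calls for a version of $\tau_d$ with spectra other than balls.

\end{document}
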